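\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\op}[1]{\mathsf{#1}}

\begin{document}
\title{How Fast Can a Hanabi Cheater Plan?\\ A Faster Algorithm and Nearly Matching Conditional Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In solitaire Hanabi, a known sequence of $N$ cards with $n$ values and $c$ colors must be played onto increasing piles by a player who can keep $h$ cards. For fixed $h\ge1$ and $c\ge2$, the dynamic program of Baffier et al.\ decides the game in $O(Nn^{h+c-1})$ time. We ask how far this can be improved.

We first lower the time to $O(Nn^{h+c-3}\log^{c+3}N)$, so the optimal exponent of $N$ is at most $h+c-2$. We then construct decks in which piles and stored cards act as the registers of a machine. If the satisfiability of Boolean formulas needs essentially exhaustive search (Formula-SETH), the exponent is at least $c-1$, and hence exactly $c-1$ for $h=1$. If the Primal Pathwidth SETH holds, the exponent is at least $h+c-4$ for all $h\ge3$ and $c\ge2$. This last family of bounds is in fact equivalent to the hypothesis.
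\end{abstract}

\section{Introduction}

An NP-hardness proof for a card game concerns versions in which some feature of the game, such as the number of suits, grows without bound. When those features are fixed, a table of all positions often solves the game in polynomial time. The degree of the polynomial is then the real measure of difficulty, and NP-hardness says little about it.

In this paper we study this degree for the solitaire, perfect-information version of Hanabi introduced by Baffier et al.~\cite{hanabi}. Their dynamic program spends a factor $n$ on each place in the hand and on each color but one. Under hypotheses on satisfiability, we show that all but a few of these factors are necessary. For a hand of one card we determine exactly how many.

\subsection{Rules of the Game}
A Hanabi card shows a value and a color. The players jointly build one pile per color, starting from value $1$ and going up in steps of one. Cards may have several copies, so some can be thrown away, but a card that arrives too early takes up scarce room in a hand. In the tabletop game nobody sees her own cards. Our player is a cheater who plays alone and knows the whole deck.

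\subsection{Related Work}
Baffier et al.~\cite{hanabi} solve the game in almost linear time when there is one color or no repeated card. They prove NP-completeness for small hands, using an unbounded number of colors, and give an $O(N(h^2+hc)c^hn^{h+c-1})$-time algorithm for the general case. They ask about boundedly many colors and about parameterized complexity. We know of no faster general algorithm, and of no published lower bound for fixed $h$ and $c$. Related problems that interleave several sequences, such as Shuffle Product, are XNLP-complete~\cite{shuffle}.

The closest lower bounds are due to Lampis~\cite{lampis}, who introduced the Primal Pathwidth SETH and proved it equivalent to the near-optimality of several dynamic programs. Our equivalence follows his scheme, and its easy direction is a Cook--Levin encoding as in~\cite{iy,lampis}. Formula satisfiability was developed as a source of hardness in~\cite{ahvw,ab}, and splitting the variables into equal groups is standard~\cite{pw}. We borrow two further ideas. A dummy color that occupies the hand already appears in~\cite{hanabi}. A budget counter that exposes losses in other counters comes from the theory of lossy counter machines~\cite{lossy}.

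\subsection{Model and Definitions}
We use the model of~\cite{hanabi}. An instance of {\sc Hanabi} is a hand size $h$ and a deck $(a_1,k_1),\dots,(a_N,k_N)$ with values $a_s\in\{1,\dots,n\}$ and colors $k_s\in\{1,\dots,c\}$. The number of copies of a card is not restricted. Each drawn card is discarded, stored or played, and a play may be followed by plays of stored cards. At most $h$ cards may be stored at once. The player wins by playing $1,\dots,n$ in order in every color. We assume that every card occurs, so $cn\le N$.

A \emph{schedule} gives each of the $cn$ cards $x$ a position $\pi(x)$ at which $x$ occurs and a playing time $t(x)\in\{\pi(x),\dots,N\}$. Within a color, $t$ must be nondecreasing in the value. The card $x$ is \emph{held} after draw $s$ if $\pi(x)\le s<t(x)$, and at most $h$ cards may be held after any draw.

\begin{observation}\label{obs:schedule}
The player can win if and only if there is a schedule. In that case there is a winning play with $t(a,k)=\max_{a'\le a}\pi(a',k)$ that stores only cards it later plays.
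\end{observation}
\begin{proof}
A winning play defines a schedule. Lowering the times of a schedule to these maxima holds no card longer. A stored card is then played just after a drawn card of its color, as the rules require.
\end{proof}

Let $e(h,c)$ be the infimum of all $\alpha\ge1$ such that {\sc Hanabi} with these fixed $h$ and $c$ can be solved in $O(N^\alpha)$ time. We use two hypotheses.
\begin{description}
\item[Formula-SETH.] For no $\varepsilon>0$ can the satisfiability of Boolean formulas with $v$ variables and size $s$ be decided in $(2-\varepsilon)^vs^{O(1)}$ time.
\item[Primal Pathwidth SETH (pw-SETH)~\cite{lampis}.] For no $\varepsilon>0$ can the satisfiability of a 3-CNF formula $\varphi$, given with a path decomposition of width $p$, be decided in $(2-\varepsilon)^p|\varphi|^{O(1)}$ time.
\end{description}
Here a path decomposition is a polynomially long sequence of bags of at most $p+1$ variables, such that every variable lies in consecutive bags and the variables of every clause share a bag. Both hypotheses hold if CNF formulas of unbounded clause width admit no $(2-\varepsilon)^vs^{O(1)}$-time algorithm. That assumption is left open by the recently announced refutations of ETH and of SETH for fixed clause width~\cite{lv,mit}.

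\subsection{Results and Organization}
Section~\ref{sec:alg} saves a factor $n^2$ in the general algorithm, up to logarithms. Section~\ref{sec:count} shows how a deck can execute a program with counters. Section~\ref{sec:colors} uses one counter per color to prove that the new exponent is optimal for $h=1$, under Formula-SETH. Section~\ref{sec:hand} also turns stored cards into registers and proves the equivalence with pw-SETH. It follows that the game is W[1]-hard in $h$ for $c=2$, and in $c$ for $h=1$. Table~\ref{tab} collects the bounds.

\begin{table}[htb]
\centering
\begin{tabular}{|c||c|c|c|c|}\hline
Case & Upper bound of~\cite{hanabi} & New upper bound & Lower bound & Assumption\\\hline
$h=1$ & $c+1$ & $c-1$ & $c-1$ & Formula-SETH\\
$h=2$ & $c+2$ & $c$ & $c-1$ & Formula-SETH\\
$h\ge3$ & $h+c$ & $h+c-2$ & $h+c-4$ & pw-SETH\\\hline
\end{tabular}
\caption{Bounds on $e(h,c)$ for $c\ge2$, from Theorems~\ref{th:alg}, \ref{th:colors} and~\ref{th:hand}. Only the lower bounds use the assumptions.}
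\label{tab}
\end{table}

\section{A Faster General Algorithm}\label{sec:alg}
Fix $h\ge1$ and $c\ge2$. We tabulate only the moments at which a stored card is played. At such a moment the hand is not full, and the drawn card almost determines the height of one pile. Each fact saves a factor $n$. The difficulty is to get quickly from one such moment to the next.

For $s\le t$, the \emph{drift} $D_i(s,p,t)$ is the height of pile $i$ after draw $t$ if it has height $p$ after draw $s$, every playable drawn card is played, and the hand is not used. It is nondecreasing in $p$. The next lemma is in the spirit of Kameda's labels for planar reachability~\cite{kameda}.

\begin{lemma}\label{lem:labels}
There are integers $\beta_i(s,p)$ and $\gamma_i(t,q)$ such that, for $s\le t$, we have $D_i(s,p,t)\ge q$ if and only if $\beta_i(s,p)>\gamma_i(t,q)$. After $O(N)$ preprocessing, each can be found in $O(\log N)$ time.
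\end{lemma}
\begin{proof}
Start with the linked list $F_0,B_0,F_1,B_1,\dots,F_n,B_n$ of \emph{fences} and \emph{beads}. When $(a,i)$ is drawn, insert a new $B_{a-1}$ and a new $F_a$, in this order, directly after the current $F_{a-1}$. The new copies become current, and the old ones stay in the list. The current copies always appear in the original order.

The level of a bead is the largest $q$ such that the current $F_q$ precedes it. Drawing $(a,i)$ raises the existing beads of level $a-1$ to level $a$ and changes no other level. So the bead $B_p$ that is current after draw $s$ has level $D_i(s,p,t)$ after draw $t$. Let $\beta_i(s,p)$ be its rank in the final list, and let $\gamma_i(t,q)$ be the rank of the $F_q$ that is current after draw $t$. Both copies can be found by binary search on creation times.
\end{proof}

A \emph{checkpoint} is the start $(0,\emptyset,\mathbf 0)$ or a triple $(s,H,p)$, where $1\le s\le N$, $H$ is a set of at most $h-1$ cards, and $p\in\{0,\dots,n\}^c$ satisfies $a_s<p_{k_s}\le a_s+h$. Given checkpoints $(s,H,p)$ and $(t,H',p')$ with $s<t$, put
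\[G=H'\cup\{(a,k_t):a_t<a\le p'_{k_t}\},\]
and let $q$ agree with $p'$ except that $q_{k_t}=a_t-1$. There is a \emph{hop} from the first checkpoint to the second if
\begin{enumerate}[(i)]
\item $H\subseteq G$ and $|G|\le h$;
\item every card of $G\setminus H$ occurs strictly between positions $s$ and $t$;
\item $D_i(s,p_i,t-1)\ge q_i$ for every color $i$.
\end{enumerate}
A checkpoint is \emph{valid} if it can be reached from the start by hops.

\begin{lemma}\label{lem:hops}
The player can win if and only if some valid $(s,H,p)$ has $D_i(s,p_i,N)=n$ for all $i$.
\end{lemma}
\begin{proof}
Take the winning play of Observation~\ref{obs:schedule}. Record the hand and the piles after each draw at which a stored card is played. These records are checkpoints. Between two of them no card leaves the hand, which grows from $H$ to $G$, and no pile outruns its drift. So consecutive records form hops. After the last record only drawn cards are played.

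Conversely, we claim that for each valid $(s,H,p)$ some play of the first $s$ cards has piles at least $p$ and holds exactly the unplayed cards of $H$. During a hop, play every playable card, drawn or stored, and store each missing unplayed card of $G$ when it appears. By (i) the hand suffices. By (ii) and (iii), just before draw $t$ the piles are at least $q$ and every card of $G$ is held or played. After draw $t$, pile $k_t$ is therefore at least $p'_{k_t}$. This proves the claim, and drifting completes the game.
\end{proof}

\begin{theorem}\label{th:alg}
For fixed $h\ge1$ and $c\ge2$, {\sc Hanabi} can be solved in $O(Nn^{h+c-3}\log^{c+3}N)$ time. Hence $e(h,c)\le h+c-2$.
\end{theorem}
\begin{proof}
For each $t$ choose a color $j\ne k_t$. Lowering $p'_j$ keeps a checkpoint $(t,H',p')$ valid, while only the largest valid $p'_j$ is needed as the source of a hop or in Lemma~\ref{lem:hops}. We compute this largest value by binary search for all $O(Nn^{h-1}n^{c-2})$ choices of the other data, in order of increasing $t$.

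For every $H$ we store the points $(s,\beta_1(s,p_1),\dots,\beta_c(s,p_c))$ of the checkpoints $(s,H,p)$ found so far, including the start. To test $(t,H',p')$, we check $|G|\le h$ and try all $H\subseteq G$. The condition $s<t$ and condition (ii) give an upper bound on $s$. By Lemma~\ref{lem:labels}, condition (iii) gives lower bounds on the other coordinates. This is an orthogonal range emptiness query in dimension $c+1$. Range trees with the logarithmic method support such queries and insertions on $N^{O(1)}$ points in amortized $O(\log^{c+2}N)$ time~\cite{bentley,bs}.
\end{proof}

\section{Decks that Count}\label{sec:count}
We now develop the tools for both lower bounds. A pile will store a number of about $L$ bits, and it is essential that this costs about $2^L$ cards. A cost of $4^L$ would halve our exponents. All exponents written $O(1)$ are absolute constants.

We allow colors of different lengths, since missing values can be appended in increasing order at the end of the deck. We also allow some cards to be \emph{heavy}, meaning that they cannot be stored: $t(x)=\pi(x)$. The others are \emph{light}.

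\begin{lemma}\label{lem:heavy}
An instance with heavy cards is equivalent to an ordinary instance with the same $h$ and $c$ that is at most $h+1$ times as long.
\end{lemma}
\begin{proof}
Replace each heavy card by consecutive values $z_0,\dots,z_h$, and each of its occurrences by the run $z_0,\dots,z_h$. A schedule of the old deck clearly gives one of the new deck. In a schedule of the new deck, one of these runs meets $[t(z_0),t(z_h)]$, since otherwise all $h+1$ cards are held just before draw $t(z_0)$. Contract all runs, and play the heavy card at that occurrence. The playing times remain monotone, and no more light cards are held together than before.
\end{proof}

We describe a deck by placing cards on a real time axis.

\medskip\noindent\textbf{Gate gadget.}
A \emph{gate} consists of a number $W\in\{1,2,3\}$ and disjoint open time intervals $I_1,\dots,I_m$, listed from left to right. Each interval has a \emph{label} in $\{1,\dots,W\}$ and a \emph{weight} in $\{1,\dots,h\}$. To \emph{pay} the gate is to choose $W$ intervals whose labels read $1,\dots,W$ from left to right. The chosen intervals are also called paid. Unless stated otherwise $W=1$, so any one interval will do.

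The cards of the gate are consecutive values of one color. They form blocks $C_{j,a}$, for $1\le j\le m$ and $0\le a\le W$, in lexicographic order. If $a$ is the label of $I_j$, then $C_{j,a}$ is $g_j,Y_j,g'_j$, where $g_j$ and $g'_j$ are heavy and $Y_j$ consists of as many light cards as the weight of $I_j$. Every other block is one heavy card. We place the cards as follows.
\begin{itemize}
\item At the left end of $I_j$ we place $Y_j$.
\item At the right end of $I_j$ we place $g_j,g'_j$, preceded by $C_{1,0}$ if $j=1$. If $j<m$, they are followed by \emph{shifts} $W,W-1,\dots,0$ in this order. Shift $a$ lists, in increasing order, all cards after $C_{j,a}$ up to the end of $C_{j+1,a}$.
\end{itemize}
Among cards placed at the same time, those at left ends come last. The gate uses $O(hm)$ positions of the deck.

\begin{lemma}\label{lem:gate}
\begin{enumerate}[(a)]
\item Suppose that all lower cards of the color are played before the right end of $I_1$. For any way of paying the gate, its cards can be played by the right end of $I_m$, holding only $Y_j$ during $I_j$ for each paid $I_j$.
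\item Suppose that a schedule plays all cards of the gate within a period that contains its intervals and no other copies of its cards. Then the gate can be paid so that $Y_j$ is held throughout $I_j$ for each paid $I_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Play $C_{1,0}$. If $I_j$ is paid, play $g_j,Y_j,g'_j$ at its right end. Then, if $j<m$, play shift $a$, where $a$ is the number of intervals paid so far.

(b) Let $\mu_j$ be the largest $a$ such that $C_{j,a}$ has been completed once the pair $g_j,g'_j$ is drawn at the right end of $I_j$. This is well defined because the heavy card $C_{j,0}$ does not occur later in the period. Similarly $\mu_m=W$. Put $\mu_0=0$.

Suppose that $\mu_j>\mu_{j-1}=a$. We claim that the first card of $C_{j,a+1}$, which is heavy, is unplayed when the pair $g_j,g'_j$ arrives. For $j=1$ it has not occurred in the period. For $j>1$ it has occurred only in shifts numbered above $a$. These come first, and they omit the last card of $C_{j-1,a+1}$, which is heavy and still unplayed. The claim follows.

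So that first card is $g_j$, the label of $I_j$ is $a+1$, and $\mu_j=a+1$. The cards $Y_j$ are played between $g_j$ and $g'_j$. They last occurred at the left end of $I_j$, so they are held throughout $I_j$. For $a=1,\dots,W$, pay the first $I_j$ with $\mu_j\ge a$.
\end{proof}

\noindent\textbf{Counter programs.}
A \emph{counter program} has $\kappa$ integer counters $x_i$, initially $0$, and a sequence of $T$ instructions that occupy successive, separated time spans. The instructions are:
\begin{itemize}
\item $\op{double}$, $\op{halve}$ and $\op{dec}$, which replace one counter $x$ by $2x+1$, $\lfloor x/2\rfloor$ and $x-1$, respectively.
\item $\op{try}$, which has an \emph{entry} for every counter and every value. An entry is \emph{open}, \emph{closed}, or a gate that lies inside the span of the instruction. A counter increases by one if the entry of its current value is open, or is a gate that we choose to pay. Otherwise it is unchanged. Entries of negative values, and all unspecified entries, are closed.
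\end{itemize}
Note that a negative counter stays negative. The \emph{height} of a counter is the number of its doublings so far minus the number of its halvings. It must stay in $\{0,\dots,L\}$. An instruction changes $x\cdot2^{-\text{height}}$ by at most $1$, so only values up to $T2^L$ need entries.

The program may also have a list of \emph{compulsory} gates. The first interval of each must end strictly after the last interval of the preceding one ends. A run is \emph{successful} if it pays all compulsory gates, no counter ends negative, and the paid intervals containing any point have total weight at most $h$.

\begin{lemma}\label{lem:compile}
A counter program whose gates have $\Gamma$ intervals in total can be turned into a {\sc Hanabi} instance with hand size $h$ that can be won if and only if the program has a successful run. The instance has $\kappa$ colors, plus one if there are compulsory gates. Its length is $(2^L+\Gamma)(T+h+\kappa)^{O(1)}$, and so is the construction time, up to logarithmic factors.
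\end{lemma}
\begin{proof}
\emph{From counters to walks.} Give each counter a pawn that starts at position $0$ of the path $0,1,\dots,P$, where $P=T2^{L+1}$. Time is partitioned into \emph{rounds}. In each round every edge is open, closed or a gate. The pawn moves forward until it meets a closed edge, a gate that we do not pay, or the end of the path.

We keep the pawn at position $o+dx$, where $d=2^{L+1-\text{height}}\ge2$ and the offset $o$ is initially $0$. Neither $o$ nor $d$ depends on the run.
\begin{itemize}
\item For $\op{dec}$, add $d$ to $o$. For $\op{double}$, halve $d$ and then subtract $d$ from $o$. The pawn does not move.
\item A $\op{try}$ takes two rounds. In the first, which contains its span, the edge leaving $o+dq$ gets the entry of $q$, for every $q$, and all other edges are closed. In the second, the edges leaving the positions $o+dq$ are closed and all others are open. The pawn advances by $d$ if it passes its entry, and stays otherwise.
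\item For $\op{halve}$, double $d$, use the same two rounds with the entries of all integers open, and add $d$ to $o$. The pawn moves to the next position congruent to $o$ modulo $d$, which now represents $\lfloor x/2\rfloor$. The other paths are closed meanwhile.
\end{itemize}
Neither the position nor $o$ exceeds $P$. In a final round, exactly the edges leaving positions at least $o$ are open. Thus the pawn reaches $P$ if and only if its counter ends nonnegative. There are $R\le2T+1$ rounds.

\emph{From walks to cards.} Each path gets a color, whose values are divided among the edges in order. The values of an edge are divided into $R$ consecutive \emph{pieces}. If the edge is a gate in round $t$, then piece $t$ consists of the cards of that gate. Otherwise it is one heavy card.

In round $t$ we place all cards of all open edges, in increasing order. For an edge that is a gate, we place the pieces before piece $t$ at the start of the round and the later pieces at its end, both in increasing order. Piece $t$ is placed as the gate prescribes. Closed edges contribute nothing. The compulsory gates, one after another, make up an additional dummy color.

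A successful run gives a schedule: follow the pawns and apply Lemma~\ref{lem:gate}(a). A pawn that crosses a gate crosses no other edge in that round, so the timing is as the lemma requires. For the dummy color, the timing follows from the order of the compulsory gates.

Conversely, take a schedule. For an edge $f$, let $\rho(f)$ be the least $t$ such that piece $t$ is completed in round $t$ or earlier; $t=R$ qualifies. By minimality, the whole piece is played in round $\rho(f)$. The piece contains a heavy card, so $f$ is not closed in that round. If $f$ is a gate, Lemma~\ref{lem:gate}(b) gives a way to pay it. Also, $\rho$ is nondecreasing along the path.

Let a pawn that meets a gate $f$ in round $t$ pay it in this way exactly when $\rho(f)=t$. By induction on $t$, the pawn has crossed all edges with $\rho(f)\le t$ by the end of round $t$. So it reaches $P$. Lemma~\ref{lem:gate}(b) also pays the compulsory gates. Different paid intervals account for different held cards, so the run is successful.

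A color has at most $PR+O(h\Gamma)$ values, each of which occurs $O(1)$ times per round. Lemma~\ref{lem:heavy} and the padding of colors give the stated length.
\end{proof}

\section{Hardness (Many Colors, Any Hand Size)}\label{sec:colors}

\begin{theorem}\label{th:colors}
Let $h\ge1$ and $c\ge2$. A formula with $v$ variables and size $s$ can be turned, in time $2^{v/(c-1)}(s+h+c)^{O(1)}$, into a {\sc Hanabi} instance with hand size $h$ and $c$ colors that can be won if and only if the formula is satisfiable. Hence Formula-SETH implies $e(h,c)\ge c-1$ and $e(1,c)=c-1$.
\end{theorem}

Put $k=c-1$ and split the variables into $k$ groups of at most $m=\lceil v/k\rceil$. Counter $x_i$ will hold the assignment of group $i$. A last counter $z$ receives whatever the others decline, which fixes the sum of all counters. There are no compulsory gates.

By Spira's theorem~\cite{spira}, we can pass in polynomial time to an equivalent formula of depth $O(\log s)$ with binary $\wedge$ and $\vee$ and with literals at the leaves. The \emph{owner} of a leaf is the group of its variable. The owner of an inner node is group $1$.

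\medskip\noindent\textbf{Choice and test gadgets.}
The operation $\op{give}(i)$ is a $\op{try}$ in which every nonnegative value of $x_i$ and of $z$ has a gate with a single interval of weight $h$. All these intervals coincide, so at most one of $x_i$ and $z$ increases. To \emph{check} that a counter lies in a set $S$, we apply a $\op{try}$ that is open exactly on $S$, and then $\op{dec}$. A counter in $S$ is unchanged, and any other loses one.

\medskip\noindent\textbf{Stack gadgets.}
For $A\subseteq\{1,\dots,k\}$ we define two operations, to be used in properly nested pairs.
\begin{itemize}
\item $\op{guess}(A)$: replace every counter $x$ by $2x$, using $\op{double}$ and $\op{dec}$. Then apply $\op{give}(i)$ for each $i\in A$.
\item $\op{drop}(A)$: for each $i\in A$, apply $\op{give}(i)$ and decrement both $x_i$ and $z$. Then halve every counter.
\end{itemize}
Call a run \emph{exact} if every $\op{give}$ increases exactly one counter, every check is passed, and only even numbers are halved.

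\begin{lemma}\label{lem:exact}
In a program made of checks and nested pairs, every successful run is exact. In an exact run, each pair restores all counters. Whichever of its two counters each $\op{give}$ of a $\op{guess}$ increases, the matching $\op{drop}$ can be executed exactly.
\end{lemma}
\begin{proof}
Define a nominal sum $\nu$ that starts at $0$. It is doubled and halved with the counters, gains one at each $\op{give}$, loses one at each decrement in a $\op{drop}$, and ignores checks. A pair takes $\nu$ to $2\nu+|A|$, then to $2\nu$, then back to $\nu$. So $\nu$ ends at $0$. The true sum never exceeds $\nu$. It falls below $\nu$ at any violation of exactness and then stays below. In that case some counter ends negative.

Consider a pair in an exact run. By induction, the pairs inside it have no effect. If $x_i=u$ before the pair, then just before the halving $x_i$ is even and lies in $\{2u-1,2u,2u+1\}$. So $x_i$ is restored, and the sum then restores $z$. For the last claim, let each $\op{give}(i)$ of the $\op{drop}$ make the choice opposite to that of the $\op{guess}$. No counter becomes negative.
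\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:colors}]
The program begins with $m$ copies of $\op{guess}(\{1,\dots,k\})$ and ends with the matching drops. These guesses write an arbitrary $m$-bit number into each $x_i$.

To \emph{push} a node with owner $i$ is to apply $\op{guess}(\{i\})$. The new last bit of $x_i$ is the \emph{flag} of the node. In an exact run with $j$ nodes currently pushed, $\lfloor x_i/2^j\rfloor$ is the assignment of group $i$. The last $j$ bits of $x_i$ show the flags of the nodes it owns, and the last $j$ bits of $z$ are the complements of all $j$ flags.

We \emph{verify} a pushed node recursively. For a leaf, check on the counter of its owner that the flag is $0$ or the literal is true. For an inner node, push both children. Check on $z$ that the flag of the node is $0$ or that its connective, applied to the flags of the children, gives $1$. Then verify both children and drop them in reverse order.

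The middle of the program pushes the root, checks that its flag is $1$, verifies it and drops it. In a successful run every node with flag $1$ is true, by Lemma~\ref{lem:exact}, so the formula is satisfiable. Conversely, a satisfying assignment gives a successful run in which each flag is the truth value of its node.

We have $L=m+O(\log s)$, $T=(s+c)^{O(1)}$ and $\Gamma=O(T^22^L)$, so Lemma~\ref{lem:compile} gives the instance. An $O(N^\alpha)$-time algorithm with $1\le\alpha<k$ would decide satisfiability in $2^{\alpha v/k}s^{O(1)}$ time. The matching upper bound for $h=1$ is Theorem~\ref{th:alg}.
\end{proof}

\section{Hardness (Large Hands, at Least Two Colors)}\label{sec:hand}

\begin{theorem}\label{th:hand}
Let $h\ge3$ and $c\ge2$. A 3-CNF formula $\varphi$ with a path decomposition of width $p$ can be turned, in time $2^{p/(h+c-4)}(|\varphi|+h+c)^{O(1)}$, into a {\sc Hanabi} instance with hand size $h$ and $c$ colors that can be won if and only if $\varphi$ is satisfiable. Hence pw-SETH implies $e(h,c)\ge h+c-4$.
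\end{theorem}

A stored card will represent a number by its identity. Reading the number uses up the card, and the player must pick up a new one. We can stop her from doing so too early, but not too late, so the number may shrink. We therefore begin with a machine that detects all such losses.

\subsection{Register programs}
Put $k=h+c-4\ge1$. A \emph{register program} has nonnegative integer registers $R_1,\dots,R_k$, initially $0$, and a budget register $Z$, initially $Z_0$. It is a sequence of instructions of two kinds. A \emph{test} requires a register to lie in a given set. A \emph{transfer} may, at the choice of the run, move a given amount $d$ from one given register to another; one of the two is $Z$. The last instruction tests that $Z=Z_0$.

In a \emph{lossy} run, registers may also decrease at any time while staying nonnegative. Their sum never grows. So a lossy run that passes the last test has lost nothing, and is an ordinary run.

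\begin{lemma}\label{lem:reg}
One can construct in polynomial time a register program with $Z_0=O(k2^{p/k})$ that has a run passing all tests if and only if $\varphi$ is satisfiable. Membership in its test sets can be decided in polynomial time.
\end{lemma}
\begin{proof}
Let $m=\lceil(p+1)/k\rceil$ and $Z_0=k2^{m+3}$. Bits $3,\dots,m+2$ of the $R_i$ provide at least $p+1$ cells for variables. Bits $0,1,2$ are scratch bits. To guess bit $b$ of $R_i$, which is currently $0$, use a transfer of $2^b$ from $Z$ to $R_i$. To clear it, use a transfer of $2^b$ back and test that the bit is $0$. Subtracting $2^b$ always flips bit $b$, so this test forces the transfer to be made exactly when the bit is $1$.

Go through the bags in order. Clear the cells of the variables that leave, and guess a free cell for each variable that enters. Handle each clause at a bag that contains its variables, as follows. For its literal number $b\in\{0,1,2\}$, guess scratch bit $b$ of the register that holds the variable, and test that this bit is $0$ or the literal is true. Then test that $Z\not\equiv0\pmod 8$, which says that one of these scratch bits is $1$. Finally clear them. All tests can be passed exactly when the guessed assignment satisfies $\varphi$.
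\end{proof}

\subsection{Keeping registers in the hand}
Let $M=2^L$ be the least power of two above $Z_0$. We simulate the register program by a counter program with $c-1$ counters and compulsory gates. Between instructions, $c-2$ registers are kept in counters of height $L$; initially these are prepared by $L$ repetitions of $\op{double}$ and $\op{dec}$. The remaining counter is \emph{spare}, with height $0$ and value $0$. The other $h-1$ registers, always including $Z$, are \emph{in the hand}.

\medskip\noindent\textbf{Sweeps.}
A \emph{sweep} is a sequence of open time intervals with disjoint closures, called \emph{windows}. Each window has an input $x$ and an output $y$ in $\{0,\dots,M-1\}$, written $x\to y$. Every number in this range is the output of some window of the sweep. Different sweeps are separated in time. Each stay of a register in the hand is represented by a \emph{chain} of sweeps.

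Let $w$ be a window with input $x$ in a sweep that is not the first of its chain. Consider the last window with output $x$ in the preceding sweep of the chain. Let $J_w$ be the interval from the right end of that window to the left end of $w$. We add a compulsory gate with the two intervals $J_w$ and $w$, both of weight $1$. These gates are listed in the order of their windows, which meets the ordering requirement.

The intervals of all other gates are subintervals of windows, called \emph{tokens}. A token has weight $h-u$, where $u$ is the number of other chains that have a sweep both before and after it. We will always have $u\le h-2$. A window is \emph{used} if one of its tokens is paid.

\medskip\noindent\textbf{Test gadget.}
To test that a register in the hand lies in $S$, add to its chain a sweep with the windows $x\to x$ in decreasing order of $x$. Put one token in each window with $x\in S$. These tokens form the gate for value $0$ in a $\op{try}$ of the spare counter, which is followed by $\op{dec}$. (If $S$ is empty, the entry is closed.) Each of the $h-1$ initial chains begins with a test for the initial value of its register.

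\medskip\noindent\textbf{Transfer gadget.}
A transfer of $d$ between two registers in the hand has one sweep for the sender, followed by one for the receiver. They contain the following windows, for all $x$ that keep input and output in range, sorted by nonincreasing output.
\begin{center}
\begin{tabular}{|c|c|c|}\hline
Sweep & Window & Labels of its tokens, in order\\\hline
sender & $x\to x$ & $1$\\
sender & $x\to x-d$ & $1,2$\\
receiver & $x\to x$ & $2,3$\\
receiver & $x\to x+d$ & $3$\\\hline
\end{tabular}
\end{center}
All these tokens form one gate with $W=3$. It is again the entry for value $0$ in a $\op{try}$ of the spare counter, followed by $\op{dec}$.

\medskip\noindent\textbf{Exchange gadget.}
For $c\ge3$ we must also move registers between counters and the hand. At height $\ell$, a counter value $0\le q<2^\ell$ stands for the \emph{block} of integers in $[q2^{L-\ell},(q+1)2^{L-\ell})$. Its \emph{parent} is the block of $\lfloor q/2\rfloor$ at height $\ell-1$.

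A \emph{level-$\ell$ sweep} acts on a counter of height $\ell\ge1$. It has all windows $x\to x$ and extends over two $\op{try}$ instructions, each followed by $\op{dec}$. The first $\op{try}$ contains the windows of the odd blocks, in decreasing order. Each odd value has a gate with one token in every window of its block, and even values are open. The second $\op{try}$ is the same with odd and even exchanged. Thus the windows of any one parent block appear in decreasing order.

An odd value either pays in the first $\op{try}$ or becomes even, and an even value either pays in the second or drops by one. So a sweep that starts from $q$ has one of two outcomes:
\begin{itemize}
\item[(A)] exactly one window is used, and it lies in the block of the final value $q'\le q$;
\item[(B)] no window is used, and the final value is $2\lfloor q/2\rfloor-1$.
\end{itemize}

To \emph{unload} a counter, start a new chain and, for $\ell=L,\dots,1$, apply a level-$\ell$ sweep and then $\op{halve}$. To \emph{load} a register into the spare counter, end its chain as follows: for $\ell=1,\dots,L$, apply $\op{double}$ and then a level-$\ell$ sweep.

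When an instruction needs a register that is in a counter, we first load some register other than $Z$ from the hand. There is one because $h\ge3$. We then unload the needed register, and its counter becomes the spare one. At most $h-1$ chains are in progress at any time.

\begin{lemma}\label{lem:complete}
If a run of the register program passes all tests, then the counter program has a successful run.
\end{lemma}
\begin{proof}
All register values stay below $M$. In every sweep, use the window that leads from the old value of its register to the new value. In a test or transfer, the tokens of these windows pay the gate. During an unloading, the block of the counter always contains the value. During a loading, $\op{double}$ selects the upper half of the current block. We pay in the first $\op{try}$ if the value lies in that half, and otherwise in the second.

In the compulsory gates, pay $J_w$ if $w$ is used, and pay $w$ otherwise. The paid intervals $J_w$ of a chain are disjoint and avoid the used windows of that chain. Inside a used window the total weight is therefore at most $u+(h-u)$. Elsewhere it is at most $h-1$ for the chains, plus $1$ for an unused window.
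\end{proof}

For the converse, fix a successful run. It uses a window in every test sweep, in both sweeps of every transfer, and in every level-$1$ sweep, since otherwise a counter becomes negative. Call these sweeps \emph{forced}. All forced sweeps are sorted by nonincreasing output. A sweep that is not forced either begins its chain or follows its predecessor in the chain with no other sweep in between.

\begin{lemma}\label{lem:chain}
Let $w$ be a used window with input $x$ in a sweep that is not the first of its chain. Then no other window of this sweep is used. In the preceding sweep of the chain, no used window comes after the last window with output $x$.
\end{lemma}
\begin{proof}
We show, from the last sweep backwards, that a paid token meets no paid compulsory interval of its own chain. Consider one of the $u$ other chains that have sweeps before and after the token. Its next sweep is forced, so it has a used window $w'$. By induction the interval $w'$ is not paid. Hence $J_{w'}$ is paid, and it covers the token. These $u$ intervals and the token already have weight $h$, which proves the claim.

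In particular, $J_w$ is paid for every $w$ as in the statement, and it contains no paid token of its chain. This gives the second assertion. It also gives the first, since if two windows of the sweep were used, the interval $J_w$ of the later one would contain the earlier one.
\end{proof}

Between instructions, and between a loading and an unloading, the latest sweep of each chain in progress is forced. Define the \emph{value} of a register in the hand as the output of the window used in that sweep. Since the sweep is sorted, Lemma~\ref{lem:chain} shows that a window used in the next sweep of the chain has input at most this value.

\begin{lemma}\label{lem:exchange}
Loading and unloading do not increase the value of a register. An unloading leaves its counter at $0$.
\end{lemma}
\begin{proof}
Let $x_0$ be the value beforehand. We claim that after each level sweep one of the following holds, where $B$ is the block of the counter:
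\begin{enumerate}[(i)]
\item a window $x\le x_0$ with $x\in B$ was used in this sweep;
\item no window was used, the counter is odd, and $\max B<x_0$.
\end{enumerate}
For the first sweep of an unloading this follows from (A) and (B), because the blocks are single numbers. The first sweep of a loading is forced, and the input of its used window is at most $x_0$.

Suppose the claim holds for some sweep, and let $B^+$ be the parent of $B$. In both cases $\min B\le x_0$. The next sweep starts from a block $B'$, which is $B^+$ when unloading and the upper half of $B$ when loading. So $\max B'\le\max B^+$, and the parent of $B'$ contains $B$.

In outcome (B), the final value is odd and its block lies entirely below the parent of $B'$, hence below $x_0$. This gives (ii). In outcome (A), the used window $x'$ satisfies $x'\le\max B^+$. If the previous sweep satisfied (ii), then $\max B^+=\max B<x_0$. If it satisfied (i) and $x'>x$, then both $x$ and $x'$ lie in $B^+$. The used window $x$ then came after the window $x'$ in the previous sweep, contrary to Lemma~\ref{lem:chain}. So $x'\le x_0$ in either case, which gives (i).

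An unloading ends with a forced sweep, so (i) holds, and the counter is then halved from $0$ or $1$ to $0$. A loading ends with blocks that are single numbers, so the counter is at most $x_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:hand}]
If $\varphi$ is satisfiable, Lemmas~\ref{lem:reg} and~\ref{lem:complete} give a successful run. Conversely, consider the register values in a successful run. The initial tests give the correct starting values. Each later test replaces a value by a member of the test set that is no larger. In a transfer, exactly one window is used in each sweep, and its input is at most the current value. One of the two windows contains the paid token with label $2$, so the receiver gains $d$ only if the sender loses $d$. Together with Lemma~\ref{lem:exchange}, this shows that the values form a lossy run that passes all tests. Such a run loses nothing, so $\varphi$ is satisfiable.

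We have $2^L=O(k2^{p/k})$, $T=(|\varphi|+h+c)^{O(1)}$ and $\Gamma=O(T2^L)$. Lemma~\ref{lem:compile} gives the instance, with $c-1$ counter colors and one dummy color. An $O(N^\alpha)$-time algorithm with $1\le\alpha<k$ would decide $\varphi$ in $2^{\alpha p/k}|\varphi|^{O(1)}$ time.
\end{proof}

\subsection{The converse and further consequences}

\begin{theorem}\label{th:converse}
If pw-SETH fails, there are $\delta>0$ and $C$ such that $e(h,c)\le(1-\delta)(h+c)+C$ for all $h,c\ge1$. Hence pw-SETH holds if and only if $e(h,c)\ge h+c-4$ for all $h\ge3$ and $c\ge2$.
\end{theorem}
\begin{proof}
Describe a position by $h+c$ fields of $b=\lceil\log_2(N+1)\rceil$ bits, one per pile and one per place in the hand. A draw is simulated by $O(h^2)$ optional updates. First, the drawn card may be played if it fits. Next, it may overwrite any place. Finally, in $h$ passes over the hand, a stored card may be played if it fits the pile of the drawn color. By Observation~\ref{obs:schedule}, all piles can reach $n$ exactly when the player can win.

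Each update involves at most two fields and one choice bit, and is computed by a circuit of size $O(b)$. Introduce a variable for each gate of these circuits, and fix the initial fields and the final piles. This gives a 3-CNF formula of size $O(N\log N)$ for fixed $h$ and $c$. Take one bag per update, containing the current fields and the variables of its circuit. These bags form a path decomposition of width $(h+c+O(1))b$. An algorithm with running time $2^{(1-\delta)p}|\varphi|^{O(1)}$ now gives the stated bound. For large $h+c$ this bound is below $h+c-4$. The other direction is Theorem~\ref{th:hand}.
\end{proof}

\paragraph{Parameterized complexity.}
The existence of a $k$-clique in a graph with vertex set $V$ is expressed by a CNF formula of polynomial size in $v=k\lceil\log_2|V|\rceil$ variables. Splitting its clauses gives a 3-CNF formula with a path decomposition of width $v+O(1)$. Apply Theorem~\ref{th:colors} with $(h,c)=(1,k+1)$ to the first formula, or Theorem~\ref{th:hand} with $(h,c)=(k+2,2)$ to the second. Both reductions then take polynomial time. So {\sc Hanabi} is W[1]-hard in $c$ for $h=1$, and in $h$ for $c=2$.

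\paragraph{Two colors.}
The second reduction remains polynomial when $k$ is part of the input. So bounding the number of colors by two leaves the game NP-hard.

\section{Conclusions}
Up to logarithmic factors, two powers of $n$ can be removed from the dynamic program of Baffier et al.\ for all fixed $h\ge1$ and $c\ge2$. Under Formula-SETH, no more can be removed for $h=1$ and at most one more for $h=2$. Under pw-SETH, at most two more can be removed for $h\ge3$.

We have not closed these last gaps. The smallest open case is whether $e(2,2)$, which lies between $1$ and $2$, exceeds $1$. Our decks also use an unbounded number of copies of each card, and we do not know the exponent when that number is a constant.

\begin{thebibliography}{99}
\bibitem{ab} A.~Abboud and K.~Bringmann. Tighter connections between Formula-SAT and shaving logs. ICALP 2018.
\bibitem{ahvw} A.~Abboud, T.~D.~Hansen, V.~Vassilevska Williams and R.~Williams. Simulating branching programs with edit distance and friends. STOC 2016.
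\bibitem{hanabi} J.-F.~Baffier, M.-K.~Chiu, Y.~Diez, M.~Korman, V.~Mitsou, A.~van Renssen, M.~Roeloffzen and Y.~Uno. Hanabi is NP-complete, even for cheaters who look at their cards. FUN 2016; arXiv:1603.01911. Journal version: \emph{Theoret. Comput. Sci.} 675:43--55, 2017.
\bibitem{bentley} J.~L.~Bentley. Multidimensional divide-and-conquer. \emph{Commun. ACM} 23(4):214--229, 1980.
\bibitem{bs} J.~L.~Bentley and J.~B.~Saxe. Decomposable searching problems I: Static-to-dynamic transformation. \emph{J. Algorithms} 1(4):301--358, 1980.
\bibitem{shuffle} H.~L.~Bodlaender and M.~Mallem. The parameterized complexity of scheduling with precedence delays: Shuffle Product and Directed Bandwidth. arXiv:2605.03727, 2026.
\bibitem{iy} Y.~Iwata and Y.~Yoshida. On the equivalence among problems of bounded width. ESA 2015.
\bibitem{kameda} T.~Kameda. On the vector representation of the reachability in planar directed graphs. \emph{Inform. Process. Lett.} 3(3):75--77, 1975.
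\bibitem{lampis} M.~Lampis. The Primal Pathwidth SETH. SODA 2025; arXiv:2403.07239.
\bibitem{lv} M.~Lampis and M.~Vasilakis. The Primal Pathwidth ETH. arXiv:2612.30809, 2026.
\bibitem{mit} MIT Hardness Group, J.~Brunner, E.~D.~Demaine, F.~Frei, T.~Gomez, M.~Hecher, J.~Li and J.~Lynch. ETH is dead, long live SH. arXiv:2611.02650, 2026.
\bibitem{pw} M.~P\u{a}tra\c{s}cu and R.~Williams. On the possibility of faster SAT algorithms. SODA 2010.
\bibitem{lossy} Ph.~Schnoebelen. Revisiting Ackermann-hardness for lossy counter machines and reset Petri nets. MFCS 2010.
\bibitem{spira} P.~M.~Spira. On time-hardware complexity tradeoffs for Boolean functions. Proc. 4th Hawaii Int. Symp. on System Sciences, 525--527, 1971.
\end{thebibliography}

\end{document}
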